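\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\mc}{\mathsf{MinCut}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Analysis of Thrifty Algorithms\\ for Multistage Robust Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multistage $k$-robust set cover, an adversary narrows down, day by day, the elements that may have to be covered, while the prices of sets go up. Gupta, Nagarajan and Vazirani gave an $O(\log m+\log n)$-approximation for this problem that is \emph{thrifty}: it buys on only two days. We give a self-contained proof of their theorem, with ratio $4H_n+4\log_2 m$, from two short averaging arguments. It needs no induction over the stages, no preprocessing of the inflation factors, and no LP duality.

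The first of the two arguments applies to any covering problem. As a by-product we obtain thrifty $O(1)$-approximations for multistage $k$-robust minimum cut, Steiner tree and Steiner forest, as the same authors conjectured.
\end{abstract}

\section{Introduction}

A planner who buys early pays low prices but may cover demands that never arise. One who buys late knows more and pays more. Gupta, Nagarajan and Vazirani~\cite{GNV} modelled this tradeoff as a game played on days $0,1,\dots,T$. On day $j$ the planner sees a set of $k_j$ demands that contains all the true ones, and may buy at $\lambda_j$ times the original prices. The true demands must be covered by the end, and a strategy is judged by its worst-case cost.

An optimal strategy may have to be prepared to buy on every one of the days $1,\dots,T$. Even so, the main theorem of~\cite{GNV} says that for set cover with $n$ elements and $m$ sets, one can efficiently find an $O(\log m+\log n)$-approximate strategy that buys only on day $0$ and on a day $j^*$ minimizing $\lambda_jk_j$. Strategies that use just two days are called thrifty.

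\smallskip
\noindent{\bf Our Results.}
We give a simpler proof of this theorem. Let $\opt$ be the optimal worst-case cost and let $k=\lfloor\min_j\lambda_jk_j\rfloor$. All that we need to know about the optimal strategy is the following (Lemma~\ref{lem:order}).
\begin{quote}
Any $k$ demands have a fractional cover of cost at most $\opt$.
\end{quote}
To see this, let the adversary discard those demands in random order, and weight each set by the expected inflation factor that the optimal strategy pays for it. The days play no further role. Applying the statement to a uniform sample of the uncovered elements shows that the greedy algorithm on day $0$ always has a good set to pick (Lemma~\ref{lem:sample}), and the theorem follows.

The proof in~\cite{GNV} first merges days so that inflation grows geometrically. It then defines discounted cost-to-go functions for the optimal strategy, and bounds residual covering LPs by backward induction. Each step invokes a two-stage lemma from~\cite{GNR}, which is itself proved by coarsening the costs, randomly rounding an optimal dual solution, and applying two Chernoff bounds. Our two lemmas replace all of this, including the two-stage lemma. Section~\ref{sec:sc} contains the entire proof and relies on no outside result.

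The remaining sections are not needed for the main theorem. They use the same statement to obtain thrifty algorithms with ratios $7$, $10$ and $14$ for minimum cut, Steiner tree and Steiner forest. For these problems \cite{GNV} proves a ratio of $O(\min\{T,\log n,\log\lambda_T\})$ and conjectures that a constant is possible. We have not optimized the constants.

\smallskip
\noindent{\bf Related Work.}
Dhamdhere et al.~\cite{DGRS} began the study of approximation algorithms for two-stage demand-robust covering, and Golovin et al.~\cite{GGR} gave threshold algorithms in that setting. The $k$-robust model is due to Feige et al.~\cite{FJMM}, who showed that two-stage set cover admits ratio $O(\log m\log n)$ and is $\Omega(\log n+\log m/\log\log m)$-hard to approximate. Khandekar et al.~\cite{KKMS} gave a constant ratio for two-stage Steiner tree. Gupta, Nagarajan and Ravi~\cite{GNR} obtained $O(\log m+\log n)$ for two-stage set cover, and constants for the three graph problems. El Housni and Goyal~\cite{EG} extended their set cover lemma to general fractional covering, again with two stages. We know of no proof of the multistage theorem other than that of~\cite{GNV}, and of no earlier proof of the conjecture.

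Our algorithms for set cover, minimum cut and Steiner tree are essentially those of~\cite{GNV}, with different thresholds. Lemma~\ref{lem:sample} is a primal version of the dual rounding in~\cite[Claim~3.3]{GNR}; the idea that expensive sets absorb a sampling error of $\log m$ comes from there. Bounding a worst case from below by an average is the easy direction of Yao's principle~\cite{Yao}, and trading inflation against probability is familiar from boosted sampling in stochastic optimization~\cite{GPRS}. The main new ingredient is Lemma~\ref{lem:order}.

\smallskip
\noindent{\bf Notation.}
We write $H_n=\sum_{i=1}^n 1/i$, with $H_0=0$. The cost of a collection of sets or edges is the sum of their costs. In a graph, $\partial W$ is the set of edges with exactly one end in $W$, and $d$ is the shortest-path distance under the edge costs.

\section{Multistage Robust Set Cover}\label{sec:sc}

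An instance consists of a universe $U$ of $n$ elements, a family $\F$ of $m$ sets covering $U$, costs $c:\F\to\mathbb{R}_{\ge0}$, integers $n=k_0\ge k_1\ge\dots\ge k_T\ge1$, and inflation factors $1=\lambda_0\le\lambda_1\le\dots\le\lambda_T$. (If $k_T=0$ there is nothing to buy.) On day $j=0,\dots,T$ a set $A_j\subseteq U$ of size $k_j$ is revealed. A \emph{strategy} then chooses, as a function of $A_0,\dots,A_j$, which sets to buy, and pays $\lambda_jc(S)$ for each set $S$ bought. For every sequence $A_0,\dots,A_T$, the sets bought must cover $\bigcap_jA_j$. The cost of a strategy is its largest total payment over all sequences, and $\opt$ is the least cost of a strategy.

\begin{theorem}\label{thm:sc}
There is a deterministic polynomial-time $(4H_n+4\log_2m)$-approximation algorithm for $T$-stage $k$-robust set cover whose strategy buys on at most two days.
\end{theorem}

Let $j^*$ minimize $\lambda_jk_j$, and put $k:=\lfloor\lambda_{j^*}k_{j^*}\rfloor\ge1$. Then
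\begin{equation}\label{eq:k}
k\le\lambda_jk_j\quad\text{for every } j,\qquad\text{and}\qquad\lambda_{j^*}k_{j^*}\le2k.
\end{equation}
Let $\tau:=2\log_2m\cdot\opt/k$, and let the \emph{net} $N$ consist of the elements that lie only in sets of cost greater than $\tau$. The strategy, which is that of~\cite{GNV}, makes the following purchases.
\begin{quote}
Day $0$: cover $N$ greedily. That is, while the set $R$ of uncovered elements of $N$ is nonempty, buy a set $S$ meeting $R$ that minimizes $c(S)/|S\cap R|$.

Day $j^*$: for each $e\in A_{j^*}\setminus N$, buy a cheapest set containing $e$.
\end{quote}
It is feasible because it covers all of $A_{j^*}$.

\begin{claim}\label{cl:late}
The second step costs at most $2k\tau=4\log_2m\cdot\opt$.
\end{claim}
\begin{proof}
It buys at most $k_{j^*}$ sets and pays at most $\lambda_{j^*}\tau$ for each. Now use~\eqref{eq:k}.
\end{proof}

\begin{lemma}\label{lem:early}
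The greedy step costs at most $4H_n\cdot\opt$.
\end{lemma}

These two bounds give Theorem~\ref{thm:sc}, except that the algorithm does not know $\tau$. So it tries every threshold $t\in\{0\}\cup\{c(S):S\in\F\}$ and keeps the one minimizing the greedy cost plus $2kt$, which is an upper bound on the cost of the resulting strategy. The largest candidate $t\le\tau$ defines the same net as $\tau$, so this minimum is at most $(4H_n+4\log_2m)\opt$.

\smallskip
\noindent{\bf A Lower Bound on $\opt$.}
The following lemma is the only place where we look at an optimal strategy.

\begin{lemma}\label{lem:order}
For every $P\subseteq U$ with $|P|\le k$ there are weights $x_S\ge0$ such that
\[
\sum_{S\in\F}c(S)\,x_S\le\opt\qquad\text{and}\qquad\sum_{S\ni e}x_S\ge1\quad\text{for all }e\in P.
\]
\end{lemma}
\begin{proof}
Assume $P\ne\emptyset$. List $P$ in uniformly random order, followed by $U\setminus P$ in a fixed order, and let $A_j$ be the set of the first $k_j$ elements of the list. Run an optimal strategy on this sequence. Let $\B_{S,j}$ be the event that it buys $S$ on day $j$, and define
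\[
x_S:=\sum_{j=0}^T\lambda_j\Pr[\B_{S,j}].
\]
Then $\sum_Sc(S)x_S$ is the expected total payment, so it is at most $\opt$.

Let $e^*$ be the first element of the list; it is uniform on $P$. Given the sets $A_0,\dots,A_j$, it is uniform on $A_j\cap P$, since reordering $A_j\cap P$ changes none of these sets. By~\eqref{eq:k} and $\lambda_j\ge1$, we have $|A_j\cap P|=\min\{k_j,|P|\}\ge|P|/\lambda_j$. The event $\B_{S,j}$ is determined by $A_0,\dots,A_j$, so for every $e\in P$,
\[
\Pr[\B_{S,j}\text{ and }e^*=e]\le\frac{\lambda_j}{|P|}\Pr[\B_{S,j}],
\qquad\text{that is,}\qquad
\Pr[\B_{S,j}\mid e^*=e]\le\lambda_j\Pr[\B_{S,j}].
\]
Since $e^*$ lies in every $A_j$, the strategy must buy some set containing it. Hence
\[
\sum_{S\ni e}x_S\;\ge\;\sum_{S\ni e}\sum_{j=0}^T\Pr[\B_{S,j}\mid e^*=e]\;\ge\;1.\qedhere
\]
\end{proof}

\noindent{\bf Completing the Proof of Lemma~\ref{lem:early}.}
We now show that the greedy step always has a good set available.

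\begin{lemma}\label{lem:sample}
For every nonempty $R\subseteq N$, some set $S$ meeting $R$ has $c(S)/|S\cap R|\le4\,\opt/|R|$.
\end{lemma}
\begin{proof}
Draw $k$ elements of $R$ independently and uniformly. Let $X_S$ be the number of draws that fall in $S$, and let $p_S:=|S\cap R|/|R|$. Then $\E[2^{X_S}]=(1+p_S)^k\le4^{kp_S}$, so $\E\big[\sum_S2^{X_S-2kp_S}\big]\le m$. Fix an outcome in which this sum is at most $m$. In this outcome,
\[
X_S\le2kp_S+\log_2m\qquad\text{for all }S\in\F.
\]
Apply Lemma~\ref{lem:order} to the set of drawn elements. Adding the covering inequalities over the $k$ draws gives $\sum_SX_S\,x_S\ge k$, while $\sum_Sc(S)\,x_S\le\opt$. Therefore some $S$ with $X_S\ge1$ satisfies
\[
c(S)\;\le\;\frac{\opt}{k}\,X_S\;\le\;2p_S\,\opt+\frac{\tau}{2}.
\]
This set meets $R\subseteq N$, so $\tau<c(S)$. Rearranging gives $c(S)\le4p_S\,\opt$.
\end{proof}

By Lemma~\ref{lem:sample}, a greedy purchase that reduces $|R|$ from $r$ to $r'$ costs at most
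\[
4\,\opt\cdot\frac{r-r'}{r}\le4\,\opt\cdot(H_r-H_{r'}).
\]
As in the usual analysis of the greedy algorithm~\cite{Chv}, these bounds telescope to at most $4H_n\cdot\opt$. This proves Lemma~\ref{lem:early}, and with it Theorem~\ref{thm:sc}.\qed

\section{Multistage Robust Minimum Cut}\label{sec:cut}

From now on the strategy buys edges of an undirected graph $G=(V,E)$ with costs $c\ge0$, and $U$ is a set of demands. The edges bought must satisfy every demand in $\bigcap_jA_j$. We define $\opt$, $j^*$ and $k$ as before. In the minimum cut problem there is a root $\rho$, a demand is a vertex $v\ne\rho$, and an edge set satisfies it if its removal separates $v$ from $\rho$.

\begin{theorem}\label{thm:cut}
There is a thrifty $7$-approximation algorithm for $T$-stage $k$-robust minimum cut.
\end{theorem}

Let $\mc(X)$ be the least value of $c(\partial W)$ over $X\subseteq W\subseteq V\setminus\{\rho\}$. Put $\tau:=2\,\opt/k$ and $N:=\{v\in U:\mc(\{v\})>\tau\}$.
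\begin{quote}
Day $0$: buy a minimum cut between $N$ and $\rho$.

Day $j^*$: for each $v\in A_{j^*}\setminus N$, buy a minimum cut between $v$ and $\rho$.
\end{quote}
This is feasible, and the second step costs at most $2k\tau=4\,\opt$. The threshold is found as in Section~\ref{sec:sc}, with candidates $0$ and the values $\mc(\{v\})$. So the theorem follows from the next lemma.

\begin{lemma}\label{lem:cut}
$\mc(N)\le3\,\opt$.
\end{lemma}

We first restate Lemma~\ref{lem:order} for all three graph problems. Call $C\subseteq E$ a \emph{barrier} for a demand if every edge set satisfying that demand meets $C$.

\begin{lemma}\label{lem:barrier}
For every set $P$ of at most $k$ demands there is $x\in\mathbb{R}_{\ge0}^E$ such that $c\cdot x\le\opt$, and $\sum_{f\in C}x_f\ge1$ for every barrier $C$ of every demand in $P$.
\end{lemma}
\begin{proof}
Repeat the proof of Lemma~\ref{lem:order} with edges in place of sets. In its last line, sum over the edges of a barrier $C$ for $e$: when $e^*=e$, the strategy must buy one of them.
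\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Every path from $v$ to $\rho$ is a barrier for $v$. So if $|P|\le k$ and $x$ is given by Lemma~\ref{lem:barrier}, any flow from $P$ to $\rho$ under capacities $c$ has value at most $c\cdot x$. By the max-flow min-cut theorem, $\mc(P)\le\opt$ whenever $|P|\le k$.

Assume $N\neq\emptyset$ and put $\theta:=\opt/k=\tau/2$. Starting from $P=\emptyset$, add a vertex of $N$ to $P$ as long as there is one that raises $\mc(P)$ by more than $\theta$. By the previous paragraph this happens fewer than $k$ times, and at the end $F:=\mc(P)\le\opt$. Each $v\in N$ now lies in a set $W$ with $P\subseteq W\subseteq V\setminus\{\rho\}$ and $c(\partial W)\le F+\theta$. Let $W_1,\dots,W_r$ be an inclusion-minimal family of such sets covering $N$.

Let $L_h$ be the set of vertices lying in at least $h$ of the sets $W_i$. For $1\le h\le r$ it contains $P$ and avoids $\rho$, so $c(\partial L_h)\ge F$. Let $D_i:=W_i\setminus L_2$. By minimality $D_i$ contains a vertex of $N$, so $c(\partial D_i)\ge2\theta$. We claim that
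\begin{align}
\sum_{h\ge1}c(\partial L_h)&\le\sum_ic(\partial W_i),\label{eq:sub}\\
\sum_ic(\partial D_i)+\sum_{h\ge3}c(\partial L_h)&\le\sum_ic(\partial W_i).\label{eq:posi}
\end{align}
(These are $r$-set forms of the classical cut inequalities for two and three sets; see~\cite{Lov}.) Consider an edge whose ends lie in $a$ and $b$ of the sets $W_i$, where $a\le b$. It is counted $b-a$ times on the left of~\eqref{eq:sub} and at least $b-a$ times on the right, which proves~\eqref{eq:sub}. If $a=b=1$, it is counted equally often on the two sides of~\eqref{eq:posi}. Otherwise it lies in at most one $\partial D_i$. If it lies in one, then exactly one of $a,b$ equals $1$, so it also lies in $\partial L_1$ or $\partial L_2$. Thus it is counted no more often on the left of~\eqref{eq:posi} than on the left of~\eqref{eq:sub}, which proves~\eqref{eq:posi}.

Now~\eqref{eq:posi} gives $2r\theta+(r-2)F\le r(F+\theta)$, so $r\theta\le2F$. Also~\eqref{eq:sub} gives $c(\partial L_1)+(r-1)F\le r(F+\theta)$. Since $N\subseteq L_1$, we conclude that $\mc(N)\le c(\partial L_1)\le F+r\theta\le3\,\opt$.
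\end{proof}

\section{Multistage Robust Steiner Tree}\label{sec:tree}

Here $G$ is connected, $U\subseteq V$, and the edges bought must connect the vertices of $\bigcap_jA_j$ to one another. We assume $k_T\ge2$, since otherwise there is nothing to buy.

\begin{theorem}\label{thm:tree}
There is a thrifty $10$-approximation algorithm for $T$-stage $k$-robust Steiner tree.
\end{theorem}

We will pass to an instance of \emph{Steiner forest}, in which each demand is a pair of vertices to be connected. We use the following result~\cite{AKR,GW}: given a set $P$ of pairs, one can find in polynomial time a forest connecting each of them whose cost is at most $2\,c\cdot x$, for every $x\in\mathbb{R}^E_{\ge0}$ that puts total weight at least $1$ on each cut separating a pair of $P$. We call this the \emph{primal-dual forest} of $P$.

\begin{lemma}\label{lem:pairs}
In a multistage Steiner forest instance, let $\tau:=2\,\opt/k$, and call a demand $\{s,t\}$ \emph{long} if $d(s,t)>\tau$.
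\begin{enumerate}
\item[(a)] The primal-dual forest of any set of at most $k$ demands costs at most $2\,\opt$.
\item[(b)] If $Z$ is a set of endpoints of long demands, pairwise more than $\tau$ apart, then $|Z|<k$.
\end{enumerate}
\end{lemma}
\begin{proof}
A cut separating a pair is a barrier for it, so (a) follows from Lemma~\ref{lem:barrier}.

Part (b) is the standard packing of disjoint balls. If it fails, we may assume $|Z|=k$. Choose a long demand $\{z,\bar z\}$ for each $z\in Z$, and let $x$ be given by Lemma~\ref{lem:barrier} for these demands. Choose $r>\tau/2$ such that all distances $d(z,\bar z)$, and all distances between distinct points of $Z$, are at least $2r$. Put $g_z(u):=\max\{0,r-d(z,u)\}$. For $0<\ell<r$ the set $\{u:g_z(u)>\ell\}$ separates $z$ from $\bar z$. Integrating over $\ell$ gives
\[
r\le\sum_{uv\in E}x_{uv}\,|g_z(u)-g_z(v)|.
\]
At each vertex at most one $g_z$ is positive, so at most two terms of $\sum_z|g_z(u)-g_z(v)|$ are nonzero. A single term is at most $c(uv)$. Two terms add up to $2r-d(z,u)-d(z',v)$ for some $z\ne z'$, which is at most $c(uv)$ because $d(z,z')\ge2r$. Summing the display over $Z$ therefore gives $kr\le c\cdot x\le\opt=k\tau/2$, a contradiction.
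\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Fix $\rho\in U$. Consider the Steiner forest instance with demands $\{\rho,v\}$ for $v\in U\setminus\{\rho\}$, sizes $k_j-1$, and the same inflation factors. Let $\opt'$ and $k'$ be its values of $\opt$ and $k$. Adding $\rho$ to every revealed set and following an optimal Steiner tree strategy shows that $\opt'\le\opt$. Moreover, $\lambda_{j^*}k_{j^*}\le2\min_j\lambda_j(k_j-1)\le4k'$.

Put $\tau:=2\,\opt'/k'$, and let $N\ni\rho$ be a maximal subset of $U$ whose points are pairwise more than $\tau$ apart.
\begin{quote}
Day $0$: buy the primal-dual forest of the pairs $\{\rho,v\}$ with $v\in N\setminus\{\rho\}$.

Day $j^*$: join each vertex of $A_{j^*}$ to $N$ by a shortest path.
\end{quote}
This connects $A_{j^*}$. Lemma~\ref{lem:pairs}(b) gives $|N\setminus\{\rho\}|<k'$, so by part (a) the first step costs at most $2\,\opt'$. By the maximality of $N$, the second costs at most $4k'\tau=8\,\opt'$. The threshold is found as in Section~\ref{sec:sc}, with candidates $0$ and the distances in $G$.
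\end{proof}

\section{Multistage Robust Steiner Forest}\label{sec:forest}

Now the demands are arbitrary pairs of vertices, each joined by some path in $G$.

\begin{theorem}\label{thm:forest}
There is a thrifty $14$-approximation algorithm for $T$-stage $k$-robust Steiner forest.
\end{theorem}

Let $\tau$ and the long demands be as in Lemma~\ref{lem:pairs}. Let $N$ be a maximal set of endpoints of long demands that are pairwise more than $\tau$ apart. For each endpoint $v$ of a long demand, let $\pi(v)$ be a nearest point of $N$, so that $d(v,\pi(v))\le\tau$. Form a multigraph $M$ on $N$ with one edge $\pi(s)\pi(t)$ for each long demand $\{s,t\}$, and let $P$ be the set of demands corresponding to a maximal forest of $M$. (A similar auxiliary forest appears in the analysis in~\cite{GNV}.)
\begin{quote}
Day $0$: buy the primal-dual forest of $P$, and join each endpoint $v$ of a demand in $P$ to $\pi(v)$ by a shortest path.

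Day $j^*$: for each $\{s,t\}\in A_{j^*}$, buy shortest paths from $s$ to $\pi(s)$ and from $t$ to $\pi(t)$ if the demand is long, and a shortest path from $s$ to $t$ otherwise.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
The first step connects any two points of $N$ that lie in the same component of $M$. In particular it connects $\pi(s)$ to $\pi(t)$ for every long demand $\{s,t\}$, so the strategy is feasible.

By Lemma~\ref{lem:pairs}(b), $|P|\le|N|<k$. By part (a), the first step costs at most $2\,\opt+2k\tau=6\,\opt$. The second step buys length at most $2\tau$ per demand, so it costs at most $2k\cdot2\tau=8\,\opt$ by~\eqref{eq:k}. The threshold is found as in Section~\ref{sec:tree}.
\end{proof}

\end{document}
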